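# Borrowing Information from Many Unidentifiable Studies: The Asymptotically Optimal Efficiency Guarantee from Dichotomized Outcomes under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Summary.** External studies often record only whether a continuous outcome exceeds a cutoff. Such data do not identify the coefficients of a linear mean model, yet they can improve on weighted least squares from a target sample of size $n$. We determine how large an improvement can be guaranteed uniformly over the error distribution. We assume bounded coefficients, bounded covariates with a common distribution across sources, and conditional error variances between two positive constants. For $K$ external studies with $m$ subjects in total, and the best nonrandom choice of cutoffs and study sizes, we find the minimax effective sample size, including its constant, as $n\to\infty$, uniformly in $K$ and $m$. For unlimited $m$ it is asymptotic to $n\coth^2\{\log n/(2K)\}$. A first-order gain can be guaranteed only if both $K$ and $m/n$ are at least of order $\log n$. The convergence rate improves exactly when both are of larger order, although the external model remains unidentifiable. We also allow each external outcome to be reduced to $q+1$ categories by an arbitrary, sequentially adaptive rule. The best such report is asymptotically worth $\tanh(\xi)/\xi$ exact observations, where $\xi=\log(n+m)/(2q)$. Explicit least squares estimators attain both bounds.

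**Key words:** Data fusion; dichotomization; efficiency gain; minimax risk; optimal design; unidentifiable model.

## 1. Introduction

Combining data sources can make estimation more precise, and semiparametric theory describes the gain available at a fixed distribution (Li and Luedtke, 2023). A frequent obstacle is that the sources record the outcome differently. One study measures body mass index, a second records whether it exceeds 25, and a third whether it exceeds 30.

Wang, Ma and Zhao (2025) studied a linear model with mean-zero, finite-variance errors, together with one external study whose outcome is dichotomized. The external data alone do not identify the coefficients. Nevertheless, these authors constructed an estimator whose asymptotic variance, at each fixed distribution, is no larger than that of weighted least squares (WLS) from the target data. They also found that their convergence rate stays at $n^{-1/2}$ however large the external sample is, and attributed this to the lack of identification.

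Two questions remain. The error distribution is unknown, so how much gain can be promised in advance? And can studies that fail to identify the parameter ever improve its convergence rate?

We answer both questions for $K$ external studies with $m$ subjects in total. Throughout, the coefficients and covariates are bounded, the sources share a covariate distribution, and the conditional error variance lies between two positive constants. We measure the guarantee by the effective sample size: the number of exact observations with which WLS would match it. For the best nonrandom cutoffs and study sizes, this number is asymptotic, as $n\to\infty$, to the root $n^*\in(n,n/\tau^2)$ of

$$
m=(n^*-n)\left\{\frac{K\tau}{1-\tau^2n^*/n}+\frac12\log\frac{n^*}{n}\right\},
\qquad \tau=\tanh\frac{\log n}{2K}. \tag{1}
$$

The root is unique, because the right side increases from $0$ to $\infty$ on this interval. A fixed number of studies therefore guarantees no first-order gain. Once $K$ is of larger order than $\log n$, sufficiently large studies multiply the effective sample size by about $(2K/\log n)^2$.

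We then remove all restrictions on how the outcome is categorized. With $N=n+m$, the best binary report is asymptotically worth $2/\log N$ exact observations, and we give the corresponding value for every number of categories.

The cost of grouping is classical for normal errors, where a median split retains the fraction $2/\pi$ of the information (Cox, 1957; Cohen, 1983). Kipnis and Duchi (2022) treat adaptive binary reports in known location families. Under moment assumptions, Lau and Scarlett (2025, 2026) obtain the order of the sample complexity for estimating a mean from binary reports, including a logarithmic penalty under finite variance. Abdalla and Chen (2026) allow some unquantized observations and obtain rates up to logarithms. Duffield and Patterson (1991) study the allocation of subjects to thresholds. For a given experiment, affine estimators of linear functionals on convex classes are known to be minimax up to constant factors in broad settings (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Rate improvements from external data in other models are studied by Chen (2026), Shirota (2026), Tang, Yan and Ma (2026), and Xiang, Zhou and Yang (2026).

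To our knowledge, three contributions are new. First, (1) solves the joint design and estimation problem with its sharp constant, uniformly in $K$ and $m$. Second, it gives necessary and sufficient conditions for these unidentifiable studies to yield a guaranteed gain or a faster rate. Finally, we obtain the sharp finite-variance cost of categorization for any number of categories, and show that adaptive questioning does not reduce it to first order. Section 2 sets up the problem and Section 3 gives the estimators and theorems. The proofs are in the supplementary materials.

## 2. Problem Set-up

### 2.1 Parameter of interest and the target data

The target sample $\mathcal T$ consists of $n$ independent observations from

$$
Y=\beta^{\rm T}X+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad v_-\le E(\epsilon^2\mid X)\le v_+,\qquad \|\beta\|\le b. \tag{2}
$$

The constants $0<v_-<v_+<\infty$ and $b>0$ are fixed. The covariate $X$ has a fixed distribution with bounded support, and $B$ denotes a bound on $|\beta^{\rm T}X|$. Let $\mathcal P$ be the class of all conditional laws satisfying (2). The parameter of interest is $\theta=a^{\rm T}\beta$ for a fixed $a\ne0$.

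Let $v^*(x)$ be a working variance with values in a compact subinterval of $(v_-,v_+)$. Assume that $\Sigma=E\{XX^{\rm T}/v^*(X)\}$ is nonsingular, and put

$$
h(x)=a^{\rm T}\Sigma^{-1}x/v^*(x),\qquad V(P)=E_P\{h(X)^2\epsilon^2\}.
$$

The WLS estimator of $\theta$ has asymptotic variance $V(P)/n$, whether or not $v^*$ is correct. This is our benchmark. On $\mathcal P$, $V(P)$ is bounded away from zero and infinity.

### 2.2 External studies with dichotomized outcomes

There are at most $K$ external studies. Study $k$ has $m_k$ subjects, drawn independently from the same distribution as the target subjects, and records $X$ and $1(Y\le c_k)$. Let $\mathcal E$ be the pooled external sample, $m=\sum_k m_k\ge1$, and $N=n+m$. A *design* is a nonrandom list of pairs $(c_k,m_k)$. The case $K=1$ is the setting of Wang et al. (2025) with a common covariate distribution.

**Remark 1.** No design identifies $\theta$ from the external data. For every design, some external data distribution is compatible with an interval of values of $\theta$ whose length is at least a constant multiple of $1/K$; see Section S.1.

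### 2.3 Research goal

Define the guaranteed effective sample size $n_{\rm eff}$ by

$$
\frac1{n_{\rm eff}}=\inf_{\text{designs}}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P}\frac{E_P(\widehat\theta-\theta)^2}{V(P)}. \tag{3}
$$

Thus $n_{\rm eff}/n$ is the largest factor by which the WLS benchmark can be reduced simultaneously for all $P\in\mathcal P$. Our goal is to find this factor and attain it. The lower bounds on risk hold even if the covariate distribution is known. The estimators do not use that distribution.

Below, $C$ denotes constants depending only on the fixed quantities of the model. We write $\sim$ when a ratio tends to one, and $\asymp$ when it is bounded away from zero and infinity.

## 3. Proposed Estimators

### 3.1 Motivation for estimating $\beta$ with the integrated data

The external data can estimate the regression of a step function $\phi(Y)$. The target data then need to estimate only the regression of a remainder $\psi(Y)\approx Y-\phi(Y)$. This is the principle of the difference estimator, also used in prediction-powered inference (Angelopoulos et al., 2023).

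Let $W_j$ be a pseudo-outcome computed from the report of external subject $j$. Let $\widehat\Sigma_t$ and $\widehat\Sigma_e$ be the sample versions of $\Sigma$ in the two sources. For $r\in[0,1]$, put $\widehat\Sigma=(1-r)\widehat\Sigma_t+r\widehat\Sigma_e$ and

$$
\widetilde\beta=\widehat\Sigma^{-1}\left\{\frac1n\sum_{i\in\mathcal T}\frac{X_i\psi(Y_i)}{v^*(X_i)}+\frac1m\sum_{j\in\mathcal E}\frac{X_jW_j}{v^*(X_j)}\right\}. \tag{4}
$$

Our estimator $\widehat\theta$ is $a^{\rm T}\widetilde\beta$ clipped to $[-b\|a\|,b\|a\|]$, or zero if $\widehat\Sigma$ is singular. Its risk is controlled by inequalities that do not involve the error distribution.

**Lemma 1.** *Suppose each $W_j$ is a function of $Y_j$ and an independent randomization for subject $j$. Put $\phi(y)=m^{-1}\sum_jE(W_j\mid Y_j=y)$. Let $0\le\gamma\le1$ and $s>0$ satisfy $(1-r)^2/n+r^2/m\le2/s$ and, for all $y$ and $|\mu|\le B$,*

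$$
|\psi(y)+\phi(y)-y|\le\gamma s^{-1/2}\{1+(y-\mu)^2\}, \tag{5}
$$

$$
\frac{\{\psi(y)-(1-r)\mu\}^2}{n}+\frac1{m^2}\sum_jE\{(W_j-r\mu)^2\mid Y_j=y\}\le\frac{(1+\gamma)(y-\mu)^2+\gamma}{s}. \tag{6}
$$

*Then $\sup_{P\in\mathcal P}sE_P(\widehat\theta-\theta)^2/V(P)\le1+C\gamma+o(1)$ as $s\to\infty$.*

For a subject in study $k$, take

$$
W_j=\frac{m\,d_k}{m_k}\{1(Y_j>c_k)-1(c_k<0)\}. \tag{7}
$$

Then $\phi$ is a step function with jumps $d_k$ at the cutoffs, and

$$
U(y):=\frac1{m^2}\sum_jE(W_j^2\mid Y_j=y)=\sum_k\frac{d_k^2}{m_k}\,|1(y>c_k)-1(c_k<0)|.
$$

Only the second moment of $Y$ is controlled, so we want $\psi(y)^2/n+U(y)$ to be a small multiple of $y^2$ at every scale. This suggests geometric cutoffs.

Let successive positive cutoffs have ratio $e^{2\xi}$, and put $\tau=\tanh\xi$. Between neighboring cutoffs $c<c'$, set $\phi=r(1+\tau)c=r(1-\tau)c'$. This is a multiple of the logarithmic quantizer of control theory (Fu and Xie, 2005). It satisfies $|\phi(y)/y-r|\le r\tau$, has jumps $d_k=2r\tau c_k$, and obeys

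$$
\sum_{0<c_k\le c}d_k^2\le\frac{4r^2\tau^2c^2}{1-e^{-4\xi}}=\tau\phi(y)^2,\qquad c<y\le c'. \tag{8}
$$

If each study has $\tau\widetilde m$ subjects, then $U\le\phi^2/\widetilde m$. With $r=\widetilde m/(n+\widetilde m)$, completing the square gives

$$
\frac{(y-\phi)^2}{n}+\frac{\phi^2}{\widetilde m}
=\frac{y^2}{n+\widetilde m}+\frac{(\phi-ry)^2}{nr}
\le y^2\left(\frac1{n+\widetilde m}+\frac{r\tau^2}{n}\right). \tag{9}
$$

Covering $1\le|y|\le\sqrt n$ with $K$ cutoffs requires $\xi=\log n/(2K)$. This produces the first term of (1). Outcomes much larger than $\sqrt n$ are unlikely to appear in the target sample, so the external data must handle them alone. This produces the second term.

### 3.2 Proposed estimator with the optimal guaranteed gain

No other nonrandom design or estimator improves on this construction to first order.

**Theorem 1.** *Under the assumptions of Section 2, let $n^*$ solve (1). Then*

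$$
\sup_{m\ge1,\ K\ge1}\left|\frac{n_{\rm eff}}{n^*}-1\right|\longrightarrow0\qquad\text{as }n\to\infty .
$$

*For each sufficiently small $\eta>0$, the explicit design and estimator (4) of Section S.3 satisfy*

$$
\sup_{P\in\mathcal P}\frac{E_P(\widehat\theta-\theta)^2}{V(P)}\le\frac{1+C\eta+o(1)}{n^*},
$$

*uniformly in $m$ and $K$. The design depends only on $n,m,K$ and $\eta$.*

**Corollary 1.** *In the setting of Theorem 1, the following hold along any sequence with $n\to\infty$.*

*(a) $n_{\rm eff}\asymp n+\min\{nK^2/\log^2n,\ m/\log N\}$.*

*(b) The gain $n_{\rm eff}/n$ tends to one if and only if $\min(K,m/n)/\log n\to0$. It tends to infinity if and only if $\min(K,m/n)/\log n\to\infty$.*

*(c) If $\min(K,m/n)\le n^{o(1)}$, then*

$$
\frac1{n_{\rm eff}}\sim\frac{\tau^2}{n}+\frac{1-\tau^2}{n+m/(K\tau)}.
$$

*(d) If $\tau^2\{1+m/(n\log N)\}\to0$, then $n_{\rm eff}\sim n+2m/\log N$.*

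In (c), the fraction $\tau^2$ of the worst-case variance lies within the cells between cutoffs and is seen only by the target sample. Both sources inform the remaining fraction.

**Remark 2 (Discussion when $N\gg n$).** Take $K\asymp n^{1/4}$ and $m=n^2$. By Remark 1, the external data alone have worst-case error at least of order $n^{-1/4}$. The target data alone give $n^{-1/2}$. Together they give $n^{-3/4}\log n$. For fixed $K$, in contrast, $n_{\rm eff}\sim n$. This is consistent with the gain of Wang et al. (2025), which holds at each fixed distribution.

The logarithms are the price of assuming only a finite variance. The quadratic dependence on $K$ persists under lighter tails.

**Proposition 1.** *Fix $p>2$ and $\kappa>v_+^{p/2}$, and add the condition $E(|\epsilon|^p\mid X)\le\kappa$ to (2). The quantity defined by (3) then satisfies $n_{\rm eff}\asymp\min(nK^2,N)$ as $n\to\infty$, uniformly in $m$ and $K$.*

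### 3.3 Proposed estimator with freely chosen categories

Now let each external subject supply $X_j$ and one report in $\{0,\ldots,q\}$. The report is obtained from $Y_j$ by any, possibly randomized, rule. The rule may depend on all covariates, the target data, earlier reports, and auxiliary randomness. Define $n_{\rm eff}^{(q)}$ by (3), with the first infimum taken over all such protocols.

**Theorem 2.** *Assume model (2) and a common covariate distribution as in Section 2.1. As $N\to\infty$, uniformly over $n\ge0$, $m\ge1$ and $q\ge1$,*

$$
n_{\rm eff}^{(q)}\sim n+m\,e_q,\qquad e_q=\frac{2q}{\log N}\tanh\frac{\log N}{2q}.
$$

*The bound is asymptotically attained by (4) with $q$ randomly shifted cutoffs per subject, drawn without looking at any data.*

The construction, given in Section S.6, combines logarithmic companding and dithering (Gray and Neuhoff, 1998) with inverse-density weighting of threshold indicators (Lewbel, 2000).

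For $q=1$, the bound is asymptotic to $n+2m/\log N$. By Corollary 1(d), sufficiently many ordinary studies with fixed cutoffs therefore match every adaptive scheme of binary questions. Also, $e_q\to1$ if and only if $q/\log N\to\infty$.

**Remark 3 (Discussion on the assumptions).** Theorem 2 extends to different, unknown covariate distributions in the two sources, each bounded and with nonsingular $\Sigma$. One then computes $\Sigma$ and $V(P)$ under their mixture with weights $n:me_q$; see Section S.6. We do not claim such an extension of Theorem 1, which also excludes random or data-dependent cutoffs. For cutoffs that are given rather than chosen, $n^*$ is an asymptotic upper limit on the guarantee. Finally, the approximations require $\log n$ or $\log N$ to be large, and need not be accurate at moderate sample sizes.

## Supplementary Materials

### S.1 Verification of nonidentifiability in Remark 1

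Let $I\subset(0,1)$ be an open interval of length $w$ and midpoint $y_I$, and fix a small $\eta>0$. Given $X=x$, let $Y$ be uniform on $I$ with probability $\eta$. Otherwise let it take two equally likely values, chosen to make the overall mean zero and the variance $v^*(x)$. Multiply the density of the uniform component by

$$
1+t\,v^*(x)h(x)\,\frac{12(y-y_I)}{\eta w^2}.
$$

The conditional mean becomes $tv^*(x)h(x)=t\,a^{\rm T}\Sigma^{-1}x$. For $|t|\le c_0w$, with $c_0$ a small constant, these laws belong to $\mathcal P$. They also satisfy the moment bound of Proposition 1 if $\eta$ and $c_0$ are small enough.

Any design leaves some interval $I$ of length $w=1/(K+1)$ free of cutoffs. The external data distribution is then independent of $t$, whereas $\theta=t\,a^{\rm T}\Sigma^{-1}a$. ∎

### S.2 Proof of Lemma 1

When $\widehat\Sigma$ is nonsingular, $\widetilde\beta-\beta=\widehat\Sigma^{-1}S$, where

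$$
S=\frac1n\sum_{i\in\mathcal T}\frac{X_i\{\psi(Y_i)-(1-r)\beta^{\rm T}X_i\}}{v^*(X_i)}+\frac1m\sum_{j\in\mathcal E}\frac{X_j(W_j-r\beta^{\rm T}X_j)}{v^*(X_j)}.
$$

We have $ES=E[X\{\psi(Y)+\phi(Y)-Y\}/v^*(X)]$, so (5) gives $\|ES\|\le C\gamma s^{-1/2}$. The summands are independent. Bounding their variances by second moments and using (6) with $\mu=\beta^{\rm T}X$, we obtain

$$
sE(a^{\rm T}\Sigma^{-1}S)^2\le V(P)+C\gamma,\qquad sE\|S\|^2\le C.
$$

The squared weights in $\widehat\Sigma$ sum to at most $2/s$. Hoeffding's inequality gives

$$
{\rm pr}(\|\widehat\Sigma-\Sigma\|>s^{-1/4})\le C\exp(-\sqrt s/C)=o(1/s).
$$

On this event the loss is bounded, because of clipping. On its complement, $|\widehat\theta-\theta|\le|a^{\rm T}\Sigma^{-1}S|+Cs^{-1/4}\|S\|$ for large $s$. The result follows. ∎

### S.3 Proof of Theorem 1: attainment

Put $\xi=\log n/(2K)$, $\rho=n/n^*\in(\tau^2,1)$, and

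$$
\widetilde m=\frac{n^*-n}{1-\tau^2/\rho},\qquad r=\frac{\widetilde m}{n+\widetilde m},\qquad m_{\rm in}=K\tau\widetilde m,\qquad m_{\rm out}=\frac{n^*-n}{2}\log\frac1\rho.
$$

Then $m=m_{\rm in}+m_{\rm out}$, and

$$
\frac1{n^*}=\frac{n+\tau^2\widetilde m}{n(n+\widetilde m)}=\frac1{n+\widetilde m}+\frac{r\tau^2}{n}. \tag{S1}
$$

Fix a small $\eta>0$. If $\rho>1-\eta$, use WLS. Lemma 1 with $r=0$, $\psi(y)=y$, $W_j=0$ and $s=n$ gives the claim.

Now suppose $\rho\le1-\eta$. Then $\tau^2<1-\eta$, so $\xi$ is bounded and $K\tau$ is of order $\log n$. Since $m\ge K\tau(n^*-n)\ge\eta K\tau n^*$, we have $n^*=o(m)$. All limits in this section are uniform in $m,K$ for fixed $\eta$, and $C$ does not depend on $\eta$.

**The design.** Define

$$
J=\lceil\rho^{-1/2}\rceil,\qquad J_0=\lceil J/\eta^2\rceil,\qquad K_0=\min\{\lfloor(1-\eta)K/2\rfloor,\lceil J\log^2n\rceil\},
$$

$$
y_0=\frac1\eta,\qquad y_2=\frac{\sqrt{n^*}}{\eta},\qquad y_1=\frac{y_2}{J},\qquad \xi_0=\frac{\log(y_1/y_0)}{2K_0},\qquad\tau_0=\tanh\xi_0 .
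$$

Note that $\sqrt n/2\le y_1/y_0\le\sqrt n$. For large $n$,

$$
2K_0\tau_0\le K\tau,\qquad \tau_0^2\le\tau^2+8\eta\rho. \tag{S2}
$$

The first inequality holds because $k\tanh(L/k)$ increases in both $k$ and $L$. For the second, $\tau_0\le(1+2\eta)\tau$ if the first term defines $K_0$, and $\tau_0\le\sqrt\rho/\log n$ otherwise.

Use the following studies and their mirror images, which have cutoff $-c$ and the same weight and size.

| Group | Cutoff $c$ | Weight $d$ | Size, rounded up |
|---|---|---|---|
| Central | $jy_0/J_0,\ 1\le j\le J_0$ | $ry_0/J_0$ | $n^*/(\eta^3J_0)$ |
| Geometric | $y_0e^{2j\xi_0},\ 0\le j<K_0$ | $2r\tau_0c$, halved for $j=0$ | $(1-\eta)\tau_0\widetilde m$ |
| Junction | $y_1$ | $\{1-r(1-\tau_0)\}y_1$ | $n^*/\eta$ |
| Outer | $y_2/j,\ 1\le j<J$ | $y_2/\{j(j+1)\}$ | $(1-\eta)n^*/(2j+1)$ |

There are $2(J_0+K_0+J)$ studies. This is at most $K$ for large $n$, since $J\le2/\tau=o(K)$.

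Before rounding, the geometric studies use at most $(1-\eta)m_{\rm in}$ subjects, by (S2). Since $2/(2j+1)\le\log(1+1/j)$, the outer studies use at most

$$
(1-\eta)n^*\log J\le(1-\eta)m_{\rm out}+Cn^*.
$$

The other studies and the rounding use $O(n^*)=o(m)$ subjects for fixed $\eta$. The total is therefore at most $m$. Assign the remaining subjects to any study; this only decreases $U$.

Use (7), and let $\psi(y)=y-\phi(y)$ on $(-y_1,y_1]$ and $\psi(y)=0$ elsewhere. We verify Lemma 1 with $s=n^*$ and $\gamma=C\eta$. The bounds below extend to both ends of each cell, so by symmetry we may take $y\ge0$. By (S1), $(1-r)^2/n\le1/n^*$, and hence $(1-r)^2/n+r^2/m\le2/n^*$.

**Bias.** The left side of (5) vanishes for $y\le y_1$. For $y>y_1$, $\phi(y)$ is the largest cutoff $c$ below $y$, and $1/c-1/y\le1/y_2$. Thus

$$
0\le y-\phi(y)\le y^2/y_2=\eta y^2/\sqrt{n^*},
$$

which gives (5).

**Variance for $y\le y_0$.** Here $|\phi(y)-ry|\le y_0/J_0\le\eta\sqrt\rho$ and $U(y)\le\eta/n^*$. The left side of (6) is at most

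$$
\frac{(|y-\mu|+\eta)^2}{n^*}+\frac{2\eta}{n^*}+\frac{2B^2}{m}.
$$

Since $n^*=o(m)$, this gives (6).

**Variance for $y>y_0$.** On $(y_0,y_1]$, $\phi$ is the geometric step function of Section 3.1 with $\tau_0$ in place of $\tau$. By (8),

$$
U(y)\le\frac{\eta}{n^*}+\frac{\phi(y)^2}{(1-\eta)\widetilde m}.
$$

Equations (9), (S1) and (S2) now give

$$
\psi(y)^2/n+U(y)\le(1+C\eta)y^2/n^*. \tag{S3}
$$

For $y>y_1$ the outer terms telescope, so

$$
U(y)\le U(y_1)+\frac{\eta y_1^2}{n^*}+\frac{y^2-y_1^2}{(1-\eta)n^*}.
$$

Hence (S3) holds there too.

By Minkowski's inequality, the square root of the left side of (6) is at most $\{(1+C\eta)y+\sqrt2B\}/\sqrt{n^*}$. Since $y>1/\eta$ and $|\mu|\le B$, this is at most $(1+C\eta)|y-\mu|/\sqrt{n^*}$. Lemma 1 proves the asserted risk bound. Letting $\eta\downarrow0$ gives $n_{\rm eff}\ge\{1-o(1)\}n^*$. ∎

### S.4 Proof of Theorem 1: optimality

**A family of submodels.** Along a sequence with $s\to\infty$, let $M$ be a measure on $\{|y|\ge1\}$ and $g$ a function such that

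$$
\int y^2dM=1,\quad \int|y|\,dM\to0,\quad \int g\,dM=0,\quad\int yg\,dM=1,\quad \sup|g|=o(\sqrt s). \tag{S4}
$$

Let $F_x$ consist of $v^*(x)M$ and one central atom, whose mass and position make $F_x$ a probability law with mean zero. Uniformly in $x$, the atom has mass tending to one and position tending to zero. Set $g=0$ at this atom, and define

$$
P_t(dy\mid x)=\{1+t\,h(x)g(y)\}F_x(dy).
$$

The conditional mean is $t\,a^{\rm T}\Sigma^{-1}x$. Hence $\theta=tV_*$, where $V_*=a^{\rm T}\Sigma^{-1}a=E\{v^*(X)h(X)^2\}$.

Fix $H>0$. Uniformly for $|t|\le H/\sqrt s$, the factor in braces is $1+o(1)$. Thus $P_t\in\mathcal P$ eventually, and $V(P_t)\to V_*$. One target observation has Fisher information $\{1+o(1)\}V_*\int g^2dM$ about $t$. A report that equals $l$ with probability $k_l(Y)$ has conditional information

$$
\{1+o(1)\}\,h(x)^2\sum_l\frac{(\int k_lg\,dF_x)^2}{\int k_l\,dF_x} \tag{S5}
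$$

given $X=x$, where $0/0=0$.

For a dichotomized outcome, let $T$ be the report category that excludes the central atom. It meets the support of $M$ on only one side of zero, and $F_x(T)\to0$. Then (S5) equals

$$
\{1+o(1)\}\,v^*(x)h(x)^2\,\frac{(\int_Tg\,dM)^2}{M(T)}. \tag{S6}
$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. In a regular model with total information at most $\mathcal I$ on $[-t_0,t_0]$, every estimator of $t$ has maximum mean squared error at least $(\mathcal I+\pi^2/t_0^2)^{-1}$. Our likelihoods are positive polynomials in $t$, so it applies. Taking $t_0=H/\sqrt s$ and then letting $H\to\infty$ proves the following.

**Lemma S.1.** *Suppose (S4) holds and, for each fixed $H$, the total information is at most $\{1+o(1)\}sV_*$ uniformly on $|t|\le H/\sqrt s$. Then every estimator satisfies $\sup_{P\in\mathcal P}E_P(\widehat\theta-\theta)^2/V(P)\ge\{1-o(1)\}/s$.*

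**The Pareto measure.** Let $\nu(dy)=2|y|^{-3}dy$. Among sets $E\subset(0,\infty)$ of given finite mass, an upper half-line maximizes $\int_Ey\,d\nu$. Therefore

$$
\Big(\int_Ey\,d\nu\Big)^2\le4\nu(E), \tag{S7}
$$

and the same holds on the negative half-line.

Say that the cell $(ce^{-\zeta},ce^{\zeta})$, or its reflection, has *width* $\zeta$. Its $\nu$-mass is $2c^{-2}\sinh2\zeta$, and its mean $\bar y$ satisfies $|\bar y|=c/\cosh\zeta$. Hence

$$
\bar y^2\,\nu(\text{cell})=4\tanh\zeta. \tag{S8}
$$

If we move the mass of the cell to its two endpoints while preserving its mean, its contribution to the second moment becomes $2\sinh2\zeta$.

**The least favorable measure.** Take any sequence of designs with $n\to\infty$, and use the notation of (S1). By passing to subsequences, assume that $K$ is bounded or tends to infinity.

Put $u=\sqrt n/\log^2n$ and $L=\log u$. Partition $\{1<|y|<u\}$ at the cutoffs. Subdivide further so that every width is at most $\xi\log n$. The widths sum to $L\le K\xi$, so the number of cells is strictly less than $K'=K+K/\log n+3$.

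Construct $M_1$ by moving the $\nu$-mass of each cell to two interior points near its ends, preserving its mean. Write $\bar y$ for the mean of the cell containing $y$, and put

$$
A_1=\int y^2dM_1,\qquad \bar A_1=\int\bar y^2dM_1,\qquad\tau'=\tanh(L/K').
$$

Apply Jensen's inequality to $\sinh$ and $\tanh$. Since $k\sinh(2L/k)$ strictly decreases in $k$, and $k\tanh(L/k)$ increases, the points can be chosen so near the ends that

$$
A_1\ge2K'\sinh(2L/K')=\frac{4K'\tau'}{1-\tau'^2},\qquad \bar A_1\le4K'\tau'. \tag{S9}
$$

In particular, $A_1\ge4L$. Define

$$
\lambda_1=\frac1{n+4m_{\rm in}/\bar A_1},\qquad
R_1=\frac{(A_1-\bar A_1)/n+\lambda_1\bar A_1}{A_1}=\frac1n\left\{1-\frac{4m_{\rm in}\bar A_1}{A_1(n\bar A_1+4m_{\rm in})}\right\}.
$$

The last expression increases in $A_1$ and decreases in $\bar A_1$. With $\widetilde m'=m_{\rm in}/(K'\tau')$, (S9) gives

$$
R_1\ge\frac{n+\tau'^2\widetilde m'}{n(n+\widetilde m')},\qquad\lambda_1\le\frac1{n+\widetilde m'}.
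$$

If $K\to\infty$, then $\tau'\sim\tau$ and $\widetilde m'\sim\widetilde m$. If $K$ is bounded, then $\tau,\tau'\to1$ and $n^*\sim n$. In either case, (S1) yields, for large $n$,

$$
R_1\ge\{1-o(1)\}/n^*,\qquad\lambda_1\le2/n^*. \tag{S10}
$$

Next let $M_2$ be the restriction of $\nu$ to $\{2u<|y|<2u/\sqrt\rho\}$. Its second moment is $A_2=2\log(1/\rho)$. Put $\lambda_2=1/n^*$, so that $nA_2+4m_{\rm out}=A_2/\lambda_2$. Define

$$
M_0=\lambda_1^{-2}M_1+\lambda_2^{-2}M_2,\qquad
g_0(y)=\begin{cases}(y-\bar y)/n+\lambda_1\bar y&\text{on the support of }M_1,\\ \lambda_2y&\text{on the support of }M_2.\end{cases}
$$

Then $\int g_0\,dM_0=0$ by the symmetry of $\nu$. Also,

$$
A:=\int y^2dM_0=\frac{A_1}{\lambda_1^2}+\frac{A_2}{\lambda_2^2},\qquad
D:=\int yg_0\,dM_0=\frac{A_1-\bar A_1}{n\lambda_1^2}+\frac{\bar A_1}{\lambda_1}+\frac{A_2}{\lambda_2}.
$$

The ratio $D/A$ is a weighted average of $R_1$ and $1/n^*$. Hence $A/D\le\{1+o(1)\}n^*$. Take $M=M_0/A$, $g=Ag_0/D$ and $s=n^*$.

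**Verification of (S4).** The three equalities hold by construction, and

$$
\int|y|\,dM\le4/A_1+1/(2u)\to0.
$$

On the support of $M_1$,

$$
|y-\bar y|\le u\min(1,2\xi\log n)\le Cu\tau\log n\le Cu\sqrt\rho\log n.
$$

Together with (S10), this gives $\sup|g|\le Cu\rho^{-1/2}\log n=C\sqrt{n^*}/\log n$.

**The information.** A set $T$ in (S6) consists of whole cells of $M_1$ and a part of the support of $M_2$, all on one side of zero. Multiply these cells by $\lambda_1$ and the remaining part by $\lambda_2$. The images are disjoint, because $\lambda_1\le2\lambda_2$. Call their union $E$.

The scaling of $\nu$ and the preservation of cell means give

$$
M_0(T)=\nu(E),\qquad\int_Tg_0\,dM_0=\int_Ey\,d\nu.
$$

By (S7), $(\int_Tg\,dM)^2/M(T)\le4A/D^2$, wherever the cutoff lies. Moreover,

$$
n\int g_0^2\,dM_0+4m=\frac{A_1-\bar A_1}{n\lambda_1^2}+(n\bar A_1+4m_{\rm in})+(nA_2+4m_{\rm out})=D.
$$

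The total information is therefore at most

$$
\{1+o(1)\}V_*A/D\le\{1+o(1)\}V_*n^*.
$$

Lemma S.1 gives $n_{\rm eff}\le\{1+o(1)\}n^*$. The sequences of $m$, $K$ and designs were arbitrary, so the convergence is uniform. ∎

### S.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** We may replace $n_{\rm eff}$ by $n^*$ and argue along subsequences. If $\xi=\log n/(2K)\to\infty$, then $\tau\to1$ and $n^*\sim n$. This agrees with (a)–(c), and (d) does not arise.

Suppose instead that $\xi$ is bounded. Then $\tau$ is bounded away from one and $K\tau\asymp\log n$. Equation (1) gives $(n^*-n)\log n^*=O(m)$. Considering $n^*\le\sqrt N$ and $n^*>\sqrt N$ separately, we obtain $n^*=O(n+m/\log N)$. Also $n^*<n/\tau^2$. Conversely, either $n^*\ge n/(2\tau^2)$, or (1) gives $m=O\{(n^*-n)\log N\}$. This proves (a), and with it the second statement of (b).

For bounded $\xi$, (1) shows that $n^*/n\to1$ exactly when $m=o(n\log n)$. This completes (b).

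Under the condition in (c), part (a) gives $\log(n^*/n)=o(\log n)$. Hence $m\sim K\tau\widetilde m$, and (S1) gives the claim.

Under the condition in (d), we have $K\tau\sim\frac12\log n$, $\tau^2n^*/n\to0$ and $\log n^*\sim\log N$. Thus $m\sim\frac12(n^*-n)\log N$. ∎

**Proposition 1.** In the submodel of Section S.1, an exact observation has information at most $C/w^2$. Take $w=1/(K+1)$ and an interval without cutoffs. The van Trees inequality gives $n_{\rm eff}\le CnK^2$. Taking $w=1$ and revealing every outcome gives $n_{\rm eff}\le CN$.

For attainment, WLS suffices if $\min(K,\sqrt{m/n})<2$. Otherwise let $K_0=\lfloor\frac12\min(K,\sqrt{m/n})\rfloor$. Use cutoffs $\pm c_j$ defined by

$$
1-(1+c_j)^{1-p/2}=\frac{j}{K_0+1},\qquad1\le j\le K_0,
$$

with study sizes as equal as possible. Let $\phi$ round toward zero to a cutoff or to zero. Take $\psi(y)=y-\phi(y)$ and $r=1$.

By concavity of $1-(1+y)^{1-p/2}$, both $|\psi(y)|$ and every jump of $\phi$ between $0$ and $y$ are at most $C(1+|y|)^{p/2}/K_0$. These jumps sum to at most $|y|$, so $U(y)\le C(1+|y|)^p/m$. In Section S.2 we now have $ES=0$ and $E\|S\|^2\le C/(nK_0^2)$. The rest of that proof gives a risk of the same order, and $nK_0^2\asymp\min(nK^2,N)$. ∎

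### S.6 Proof of Theorem 2

Put $s=n+me_q$. Since $1/(C\log N)\le e_q\le1$, we have $N/(C\log N)\le s\le N$. We also use the fact that multiplying $\xi$ by $1+o(1)$ multiplies $\tanh(\xi)/\xi$ by $1+o(1)$, uniformly in $\xi>0$.

**Optimality.** Let $u=\sqrt N/\log N$ and $L=\log u$. Let $M$ be $\nu/(4L)$ restricted to $\{1<|y|<u\}$, and take $g(y)=y$ there. Then (S4) holds and $\int g^2dM=1$.

For any reporting rule, put $\gamma_l=\int k_lg\,dF_x/\int k_l\,dF_x$. The sum in (S5) equals

$$
\int\sum_lk_l(2\gamma_lg-\gamma_l^2)\,dF_x
\le\int\max_l(2\gamma_lg-\gamma_l^2)\,dF_x
\le\sum_l\frac{(\int_{E_l}g\,dF_x)^2}{F_x(E_l)},
$$

where $E_l$ is the set on which $l$ is the smallest maximizing index. Since $g$ increases on the support of $F_x$, these sets partition the support into at most $q+1$ intervals.

The interval containing the central atom contributes $O(L^{-2})$. Each other interval is a cell of some width $\zeta_l$, and contributes $v^*(x)\tanh(\zeta_l)/L$ by (S8). Since $\sum_l\zeta_l\le L$, concavity bounds the whole sum by

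$$
v^*(x)\frac qL\tanh\frac Lq+O(L^{-2})=\{1+o(1)\}v^*(x)e_q .
$$

This bound is uniform over reporting rules. As in Barnes, Han and Özgür (2020), the scores of successive reports are martingale differences, so their conditional informations add. The total information of any protocol is at most $\{1+o(1)\}V_*(n+me_q)$. Lemma S.1 applies.

**Attainment.** Fix a small $\eta>0$, and define

$$
\ell(y)=\eta+(|y|-B)_+,\qquad\Gamma(y)=\int_0^y\frac{dz}{\ell(z)},\qquad y_2=B+\frac{\sqrt N}{\eta},\qquad\delta=\frac{2\Gamma(y_2)}q.
$$

Then $q\delta=\log N+O(1)$ for fixed $\eta$. Hence $\chi:=(\delta/2)\coth(\delta/2)\sim1/e_q$.

For each subject draw an independent uniform variable $\omega$ on $(0,1)$. Use as cutoffs the points $c\in(-y_2,y_2)$ with $\Gamma(c)\in\delta(\omega+\mathbb Z)$. Almost surely there are $q$ of them. The reported category and $\omega$ determine

$$
W^0=\sum_c\delta\ell(c)\{1(Y>c)-1(c<0)\}.
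$$

The cutoffs have intensity $1/\{\delta\ell(c)\}$. Thus $E(W^0\mid Y=y)=y^\circ$, the value of $y$ clipped to $[-y_2,y_2]$.

To bound the variance, take $y\ge0$; the other case is symmetric. The cutoffs in $(0,B)$ contribute $\delta\eta$ times a count that takes at most two consecutive values. The variance of such a count is at most its mean, so this contribution has variance at most $\delta\eta B$.

Beyond $B$, the values $\ell(c)$ form a geometric progression with ratio $e^\delta$. Extend it in both directions, and let $G(z)$ be $\delta$ times the sum of its terms below $z$. These cutoffs contribute $G\{\ell(y^\circ)\}-G(\eta)$. Now $G(z)$ has the same distribution as $z\delta e^{-\delta\omega}/(1-e^{-\delta})$, which has mean $z$ and second moment $\chi z^2$.

For $|\mu|\le B$, we have $\ell(y^\circ)\le|y-\mu|+\eta$. Therefore

$$
{\rm var}(W^0\mid Y=y)^{1/2}\le\sqrt{\delta\eta B}+\sqrt{\chi-1}\,(|y-\mu|+2\eta).
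$$

Using $\delta\le2\chi$ and $|y^\circ-\mu|\le|y-\mu|$, we obtain

$$
E\{(W^0-\mu)^2\mid Y=y\}\le\chi\{(1+C\sqrt\eta)(y-\mu)^2+C\sqrt\eta\}.
$$

Also $|y-y^\circ|\le\eta(y-\mu)^2/\sqrt N$.

Take $r=me_q/s$, $\psi(y)=(1-r)y$ and $W_j=rW_j^0$. If $n=0$, then $r=1$ and the target terms are omitted. Since

$$
\frac{(1-r)^2}{n}+\frac{r^2}{me_q}=\frac1s,
$$

Lemma 1 applies with $\gamma=C\sqrt\eta$ for large $N$. Letting $\eta\downarrow0$ completes the proof.

Finally, consider different covariate distributions, as in Remark 3. The bias and variance bounds above hold for each source separately, conditionally on $X$. The target and external variance bounds enter Section S.2 with weights $(1-r)/s$ and $r/s$. Their information bounds enter Lemma S.1 with weights $(1-r)s$ and $rs$. Both calculations therefore give expectations under the covariate mixture with weights $1-r$ and $r$, which proves the extension. ∎

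## References

Abdalla, P. and Chen, J. (2026). Robust mean estimation under quantization. arXiv preprint.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* **382**, 669–674.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Cohen, J. (1983). The cost of dichotomization. *Applied Psychological Measurement* **7**, 249–253.

Cox, D. R. (1957). Note on grouping. *Journal of the American Statistical Association* **52**, 543–547.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics* **19**, 668–701.

Duffield, J. W. and Patterson, D. A. (1991). Inference and optimal design for a welfare measure in dichotomous choice contingent valuation. *Land Economics* **67**, 225–239.

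Fu, M. and Xie, L. (2005). The sector bound approach to quantized feedback control. *IEEE Transactions on Automatic Control* **50**, 1698–1711.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Gray, R. M. and Neuhoff, D. L. (1998). Quantization. *IEEE Transactions on Information Theory* **44**, 2325–2383.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* **37**, 2278–2300.

Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory* **68**, 6276–6296.

Lau, I. and Scarlett, J. (2025). Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv preprint.

Lau, I. and Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv preprint.

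Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* **97**, 145–177.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* **110**, 1041–1054.

Shirota, S. (2026). Functional-specific information borrowing under limited overlap. arXiv:2610.41753.

Tang, Y., Yan, X. and Ma, Y. (2026). A rate-adaptive estimator using external data. arXiv:2612.05030.

Wang, L., Ma, Y. and Zhao, J. (2025). Borrowing information from an unidentifiable model: guaranteed efficiency gain with a dichotomized outcome in the external data. arXiv preprint.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
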